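# A short proof of the sequential approximate optimality conditions for a constrained convex vector minimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the sequential formula of Ed-dahdah, Laghdir, Echchaabaoui and Mabrouk for the weak and proper Pareto $\varepsilon$-subdifferentials of $f_1+f_2+\sum_i g_i\circ h_i$, and of the optimality conditions that follow from it. The hypotheses are theirs: the mappings are cone-convex, suitably closed and defined on reflexive Banach spaces, the $g_i$ are nondecreasing, and the ordering cone has nonempty interior and is pointed in the proper case. No constraint qualification is imposed. The underlying scalar sum rule is proved from textbook facts by one separation, one convex combination and one quadratic minimization. The proof also shows that every term with a positive tolerance can be evaluated at the reference point itself, and that one family of tolerances can be set to zero.

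**AMS subject classifications (2020):** Primary 90C29; Secondary 49J52, 90C46, 90C32.

**Keywords:** Vector optimization; Pareto $\varepsilon$-subdifferential; Sequential optimality conditions.

## 1 Introduction

Multiplier rules for convex programs, including those that arise from multiobjective fractional problems, usually need a constraint qualification. Sequential conditions avoid it by asking that the multiplier equation hold only in the limit.

Hiriart-Urruty and Phelps [9] described the subdifferential of a sum of closed convex functions through approximate subgradients at the reference point. Thibault [14] used exact subgradients at nearby points; see also Boţ, Csetnek and Wanka [1]. Gutiérrez, Huerga, Novo and Thibault [8] extended such formulas to the $\varepsilon$-subdifferential in reflexive spaces, and Moustaid et al. [13] treated finite sums. Building on [13], Ed-dahdah et al. [6] characterized the approximate weak and proper solutions of

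$$(P_1)\qquad \min f(x)\quad\text{subject to}\quad x\in C,\quad h_i(x)\in -Z_i^+\quad(i=1,\dots,m).$$

Their main result is a subdifferential formula [6, Theorem 3], from which the optimality conditions [6, Theorem 4] follow. Its proof quotes a scalarization theorem from [7] and the sequential sum rule from [13]. It adds two lemmas on auxiliary vector mappings and then eliminates several families of superfluous sequences.

Our goal is a simpler proof of both theorems, under the same hypotheses and with the two quoted results proved as well. There are two simplifications.

The first concerns the sum rule, where $\varepsilon$ must be split into tolerances that do not depend on the index $n$ of the sequences. Separation gives tolerances that merely converge. We average all the subgradients, with a common weight $1/n$, against fixed functionals. This removes the excess from every positive tolerance without moving any point, and only the terms with tolerance zero remain to be treated. The case $\varepsilon>0$ thus costs just one subsequence and one convex combination more than the classical case $\varepsilon=0$.

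The second is to scalarize first and to allow linear maps in the sum rule. The lifting lemma [6, Lemma 1] then becomes a one-line inequality, and the superfluous sequences never appear.

The individual devices are classical. Step 1 in the proof of Theorem 2 is the separation argument behind the closure formula for the conjugate of a sum [2, 9]. Step 3 is the reflexive case of the Brøndsted–Rockafellar theorem [3], proved by Moreau's proximal minimization [11]. Together they form the usual route for $\varepsilon=0$; see [1, 14] and [4, Theorem 5]. Step 2 adapts the Slater-type approximation of an $\varepsilon$-subgradient by subgradients of smaller tolerance. That approximation is used in [4, Theorem 3] for a formula in which the splitting of $\varepsilon$ may vary. The use of epigraphs for compositions follows [6, 12]. The closest earlier results to Theorem 2 are those of [8, 13]. We know them only from the abstract of [8] and the statement quoted in [6], so we claim no priority for any single step.

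Section 2 contains the definitions and the two basic theorems, Section 3 the subdifferential formula, and Section 4 the optimality conditions. Section 5 treats fractional programs and gives an example. Theorems 1–5 are numbered like their counterparts in [6].

## 2 Notations, definitions, and preliminaries

Throughout, $X,Z_1,\dots,Z_m$ are real reflexive Banach spaces and $Y$ is a real Hausdorff topological vector space. Limits in Banach spaces are norm limits as $n\to\infty$. The spaces $Y$ and $Z_i$ are preordered by convex cones $Y_+$ and $Z_i^+$ containing the origin, with positive polar cones $Y_+^*$ and $(Z_i^+)^*$. We assume that $\operatorname{int}Y_+\ne\emptyset$ and that $Y_+$ differs from $l(Y_+):=Y_+\cap-Y_+$. The cone is *pointed* if $l(Y_+)=\{0\}$. Put

$$Y_+^w:=Y_+^*\setminus\{0\},\qquad Y_+^p:=\{y^*\in Y_+^*:\ y^*>0\text{ on }Y_+\setminus l(Y_+)\}.$$

A greatest element $+\infty$ is adjoined to each preordered space. In compositions, the outer mapping sends $+\infty$ to $+\infty$. This applies also to positive functionals, including $0$.

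**Definition 1.** A mapping $F:X\to Y\cup\{+\infty\}$ is

- *proper* if $\operatorname{dom}F:=F^{-1}(Y)\neq\emptyset$;
- *$Y_+$-convex* (resp. *$Y_+$-epi-closed*) if $\operatorname{epi}F:=\{(x,y)\in X\times Y: y-F(x)\in Y_+\}$ is convex (resp. closed);
- *star $Y_+$-lower semicontinuous* if $y^*\circ F$ is lower semicontinuous for all $y^*\in Y_+^*$.

The same terms apply to the other spaces. A mapping is *nondecreasing* if it preserves the preorders.

**Definition 2.** Let $\varepsilon\in Y$, $S\subseteq X$ and $\bar x\in S\cap\operatorname{dom}F$, and put $V:=F(S\cap\operatorname{dom}F)-F(\bar x)+\varepsilon$. For the problem $\min_S F$, the point $\bar x$ is

- *$\varepsilon$-$w$-efficient* (weakly $\varepsilon$-efficient) if $V$ does not meet $-\operatorname{int}Y_+$;
- *$\varepsilon$-$p$-efficient* (properly $\varepsilon$-efficient) if $V$ does not meet $-(\hat Y_+\setminus l(\hat Y_+))$ for some convex cone $\hat Y_+\ne Y$ with $Y_+\setminus l(Y_+)\subseteq\operatorname{int}\hat Y_+$.

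For $\sigma\in\{w,p\}$, the set $\partial_\varepsilon^\sigma F(\bar x)$ consists of the continuous linear operators $A:X\to Y$ such that $\bar x$ is $\varepsilon$-$\sigma$-efficient for $\min_X(F-A)$. **Whenever $\sigma=p$, we assume, as in [6], that $Y_+$ is pointed.**

For a Banach space $E$, let $\Gamma(E)$ be the set of proper, convex, lower semicontinuous functions $E\to\mathbb R\cup\{+\infty\}$. For any function $k:E\to\mathbb R\cup\{+\infty\}$, any $u\in\operatorname{dom}k$ and any $\theta\ge0$, put

$$k^*(a):=\sup_{v\in E}\{\langle a,v\rangle-k(v)\},\qquad \partial_\theta k(u):=\{a\in E^*: k(v)\ge k(u)+\langle a,v-u\rangle-\theta\ \ \forall v\in E\}.$$

We write $\partial:=\partial_0$ and $N_\theta(u,S):=\partial_\theta\delta_S(u)$, where $\delta_S$ is the indicator function of $S$.

We use only the following textbook facts (see [15]).

- **(F1)** If $U$ and $S$ are disjoint nonempty convex subsets of a topological vector space and $U$ is open, then some continuous linear functional is $<c$ on $U$ and $\ge c$ on $S$, for some $c\in\mathbb R$. In a normed space, a point outside a nonempty closed convex set can be strictly separated from it.
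- **(F2)** If $k\in\Gamma(E)$, then $k(u)=\sup_{a\in E^*}\{\langle a,u\rangle-k^*(a)\}$ for all $u\in E$.
- **(F3)** If $E$ is reflexive, a coercive function in $\Gamma(E)$ attains its minimum.
- **(F4)** If $k\in\Gamma(E)$ and $q=\frac12\|\cdot\|^2$, then $\partial(k+q)=\partial k+\partial q$. Every $a\in\partial q(u)$ satisfies $\|a\|=\|u\|$ and $\langle a,u\rangle=\|u\|^2$.

The first theorem is El Maghri's scalarization [7]. We include the standard proof.

**Theorem 1.** *Let $F$ be $Y_+$-convex and $\bar x\in\operatorname{dom}F$. Then $A\in\partial^\sigma_\varepsilon F(\bar x)$ if and only if some $y^*\in Y_+^\sigma$ satisfies $\langle y^*,\varepsilon\rangle\ge0$ and $y^*\circ A\in\partial_{\langle y^*,\varepsilon\rangle}(y^*\circ F)(\bar x)$.*

*Proof.* Let $V:=\{F(x)-F(\bar x)-A(x-\bar x)+\varepsilon: x\in\operatorname{dom}F\}$. Since $\varepsilon\in V$, the two conditions on $y^*$ say exactly that $y^*\ge0$ on $V$. If this holds, then $A\in\partial^\sigma_\varepsilon F(\bar x)$. Indeed, for $\sigma=w$ we have $y^*>0$ on $\operatorname{int}Y_+$, and for $\sigma=p$ we take $\hat Y_+=\{y:\langle y^*,y\rangle\ge0\}$.

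Conversely, let $A\in\partial^\sigma_\varepsilon F(\bar x)$. Put $Q:=\operatorname{int}Y_+$ if $\sigma=w$, and $Q:=\operatorname{int}\hat Y_+$ if $\sigma=p$. In the second case $Q$ misses $l(\hat Y_+)$, because $\hat Y_+\neq Y$. In both cases $Q+Y_+\subseteq Q$ and $V$ misses $-Q$, so the convex set $V+Y_+$ misses $-Q$.

By (F1), there are $y^*\neq0$ and $c$ with $y^*<c$ on $-Q$ and $y^*\ge c$ on $V+Y_+$. As $Q$ is open and invariant under positive scaling, $c\ge0$ and $y^*>0$ on $Q$. The inclusion $Q+Y_+\subseteq Q$ gives $y^*\ge0$ on $Y_+$. Hence $y^*\in Y_+^\sigma$ and $y^*\ge0$ on $V$. □

The second theorem carries the analytic content of the paper.

**Theorem 2.** *Let $E$ and $E_j$, for $j$ in a nonempty finite set, be reflexive Banach spaces. Let $L_j:E\to E_j$ be continuous and linear, $k_j\in\Gamma(E_j)$, $k:=\sum_jk_j\circ L_j$, $\bar u\in\operatorname{dom}k$ and $\rho\ge0$. Then $u^*\in\partial_\rho k(\bar u)$ if and only if there are numbers $\theta_j\ge0$ with $\sum_j\theta_j=\rho$ and sequences $e_{j,n}\in\operatorname{dom}k_j$, $e^*_{j,n}\in\partial_{\theta_j}k_j(e_{j,n})$ such that*

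$$e_{j,n}\to L_j\bar u,\qquad \sum_jL_j^*e^*_{j,n}\to u^*,\qquad k_j(e_{j,n})-\langle e^*_{j,n},e_{j,n}-L_j\bar u\rangle\to k_j(L_j\bar u).\tag{1}$$

*Moreover, they can be chosen so that $e_{j,n}=L_j\bar u$ for all $n$ whenever $\theta_j>0$.*

*Proof.* Replacing $k_j$ by $k_j(L_j\bar u+\cdot)-k_j(L_j\bar u)$, we may assume that $\bar u=0$ and $k_j(0)=0$. Then, by the definitions and (F2),

$$a\in\partial_\theta k_j(0)\iff k_j^*(a)\le\theta,\qquad\text{and}\qquad \inf k_j^*=0.\tag{2}$$

Suppose that the sequences exist. Adding the subgradient inequalities gives, for every $u\in E$,

$$k(u)\ge\sum_j\big(k_j(e_{j,n})-\langle e^*_{j,n},e_{j,n}\rangle\big)+\Big\langle\sum_jL_j^*e^*_{j,n},u\Big\rangle-\rho.$$

In the limit, $k(u)\ge\langle u^*,u\rangle-\rho$, that is, $u^*\in\partial_\rho k(0)$.

Conversely, let $u^*\in\partial_\rho k(0)$.

*Step 1: separation.* By (2), the convex set

$$D:=\Big\{\Big(\sum_jL_j^*a_j,\ r\Big):\ a_j\in E_j^*,\ r\in\mathbb R,\ \sum_jk_j^*(a_j)\le r\Big\}$$

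is nonempty and lies in $E^*\times[0,\infty)$. We claim that $(u^*,\rho)$ is in its closure. Otherwise, (F1) and reflexivity give $u\in E$ and $s,c\in\mathbb R$ with

$$\langle w^*,u\rangle-sr\le c<\langle u^*,u\rangle-s\rho\qquad\text{for all }(w^*,r)\in D.$$

Letting $r\to\infty$ shows that $s\ge0$. Since $r\ge0$ on $D$, both inequalities survive a small increase of $s$. We may therefore assume $s>0$ and rescale to $s=1$. Take $r=\sum_jk_j^*(a_j)$ and the supremum over all $a_j\in\operatorname{dom}k_j^*$. By (F2), we get $k(u)\le c<\langle u^*,u\rangle-\rho$, a contradiction.

Thus there are $a_{j,n}\in\operatorname{dom}k_j^*$ with $\sum_jL_j^*a_{j,n}\to u^*$ and $\limsup_n\sum_jk_j^*(a_{j,n})\le\rho$. Along a subsequence, the nonnegative numbers $k_j^*(a_{j,n})$ converge for every $j$, and their limits add up to at most $\rho$. Raising one limit if necessary and passing to a further subsequence, we obtain $\theta_j\ge0$ with

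$$\sum_j\theta_j=\rho,\qquad k_j^*(a_{j,n})\le\theta_j+n^{-2}.$$

*Step 2: averaging.* By (2), we can fix $b_j\in\operatorname{dom}k_j^*$ for every $j$, with $k_j^*(b_j)<\theta_j$ if $\theta_j>0$. Put

$$c_{j,n}:=\Big(1-\frac1n\Big)a_{j,n}+\frac1n\,b_j.$$

The weight is the same for all $j$, so $\sum_jL_j^*c_{j,n}\to u^*$, even if the individual sequences are unbounded. By convexity,

$$k_j^*(c_{j,n})\le\theta_j+\frac{k_j^*(b_j)-\theta_j}{n}+\frac1{n^2}.\tag{3}$$

If $\theta_j>0$, the right side is at most $\theta_j$ for large $n$. We discard finitely many $n$ and, for these $j$, take $e_{j,n}:=0$ and $e^*_{j,n}:=c_{j,n}$. Then $e^*_{j,n}\in\partial_{\theta_j}k_j(0)$ by (2), and the first and third limits in (1) are trivial.

*Step 3: minimization.* Let $\theta_j=0$. Then $d_n:=k_j^*(c_{j,n})\to0$ by (2) and (3). The function

$$e\mapsto k_j(e)-\langle c_{j,n},e\rangle+\tfrac12\|e\|^2$$

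vanishes at $0$ and is bounded below by $\frac12\|e\|^2-d_n$. By (F3) it has a minimizer $e_{j,n}$, and necessarily $\|e_{j,n}\|^2\le2d_n\to0$. By (F4), there is $e^*_{j,n}\in\partial k_j(e_{j,n})$ with

$$\|c_{j,n}-e^*_{j,n}\|=\|e_{j,n}\|,\qquad\langle c_{j,n}-e^*_{j,n},e_{j,n}\rangle=\|e_{j,n}\|^2.$$

The first equality shows that replacing $c_{j,n}$ by $e^*_{j,n}$ preserves the limit $\sum_jL_j^*c_{j,n}\to u^*$. The subgradient inequality at $0$ and the second equality give

$$0\ge k_j(e_{j,n})-\langle e^*_{j,n},e_{j,n}\rangle\ge k_j(e_{j,n})-\langle c_{j,n},e_{j,n}\rangle\ge-d_n.$$

This proves (1). □

## 3 Sequential formula for the approximate Pareto subdifferential of $f_1+f_2+\sum_{i=1}^m g_i\circ h_i$

In this section, for $i=1,\dots,m$:

- $f_1,f_2:X\to Y\cup\{+\infty\}$ are proper, $Y_+$-convex and star $Y_+$-lower semicontinuous;
- $h_i:X\to Z_i\cup\{+\infty\}$ is proper, $Z_i^+$-convex and $Z_i^+$-epi-closed;
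- $g_i:Z_i\to Y\cup\{+\infty\}$ is proper, $Y_+$-convex, nondecreasing and star $Y_+$-lower semicontinuous.

The mapping $F:=f_1+f_2+\sum_ig_i\circ h_i$ is then $Y_+$-convex. We need one observation on normals to an epigraph (compare [6, Lemma 2(1)]).

**Lemma 1.** *Let $(x,z)\in\operatorname{epi}h_i$, $(x^*,z^*)\in X^*\times Z_i^*$ and $\beta\ge0$, and put $\gamma:=\langle z^*,h_i(x)-z\rangle$. Then $(x^*,z^*)\in N_\beta((x,z),\operatorname{epi}h_i)$ if and only if*

$$-z^*\in(Z_i^+)^*,\qquad 0\le\gamma\le\beta,\qquad x^*\in\partial_{\beta-\gamma}(-z^*\circ h_i)(x).$$

*Proof.* The points of $\operatorname{epi}h_i$ are the pairs $(x',h_i(x')+w)$ with $x'\in\operatorname{dom}h_i$ and $w\in Z_i^+$. So the inclusion means that, for all such $x'$ and $w$,

$$\langle x^*,x'-x\rangle+\langle z^*,h_i(x')-h_i(x)\rangle+\langle z^*,w\rangle\le\beta-\gamma.$$

Since $Z_i^+$ is a cone, this amounts to $-z^*\in(Z_i^+)^*$ together with the case $w=0$. That case is the stated subgradient inequality, and at $x'=x$ it gives $\gamma\le\beta$. Finally, $\gamma\ge0$ because $z-h_i(x)\in Z_i^+$. □

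We can now prove the main result.

**Theorem 3.** *Under the above assumptions, let $\bar x\in\operatorname{dom}F$, $\varepsilon\in Y$ and $\sigma\in\{w,p\}$, with $Y_+$ pointed if $\sigma=p$. Then $A\in\partial_\varepsilon^\sigma F(\bar x)$ if and only if there exist $y^*\in Y_+^\sigma$, numbers $\alpha_1,\alpha_2,\lambda_i,\gamma_i,\eta_i\ge0$, and sequences*

$$x_n\in\operatorname{dom}f_1,\quad r_n\in\operatorname{dom}f_2,\quad(x_{i,n},z_{i,n})\in\operatorname{epi}h_i,\quad v_{i,n}\in\operatorname{dom}g_i,$$

*$x_n^*,r_n^*,x_{i,n}^*\in X^*$ and $z^*_{i,n},v^*_{i,n}\in Z_i^*$ such that, for $i=1,\dots,m$:*

**(a)** $\alpha_1+\alpha_2+\sum_{i}(\lambda_i+\gamma_i+\eta_i)=\langle y^*,\varepsilon\rangle$;

**(b)** $x_n,r_n,x_{i,n}\to\bar x$ *and* $z_{i,n},v_{i,n}\to h_i(\bar x)$;

**(c)** $x_n^*\in\partial_{\alpha_1}(y^*\circ f_1)(x_n)$, $\ r_n^*\in\partial_{\alpha_2}(y^*\circ f_2)(r_n)$, $\ v^*_{i,n}\in\partial_{\eta_i}(y^*\circ g_i)(v_{i,n})$;

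**(d)** $-z^*_{i,n}\in(Z_i^+)^*$, $\ x^*_{i,n}\in\partial_{\lambda_i}(-z^*_{i,n}\circ h_i)(x_{i,n})$, $\ \langle z^*_{i,n},h_i(x_{i,n})-z_{i,n}\rangle\le\gamma_i$;

**(e)** $x_n^*+r_n^*+\sum_ix^*_{i,n}\to y^*\circ A$ *and* $z^*_{i,n}+v^*_{i,n}\to0$;

**(f)** *the following limits hold:*

$$\begin{aligned}
(y^*\circ f_1)(x_n)-\langle x_n^*,x_n-\bar x\rangle&\to(y^*\circ f_1)(\bar x),\\
(y^*\circ f_2)(r_n)-\langle r_n^*,r_n-\bar x\rangle&\to(y^*\circ f_2)(\bar x),\\
(y^*\circ g_i)(v_{i,n})-\langle v^*_{i,n},v_{i,n}-h_i(\bar x)\rangle&\to(y^*\circ g_i)(h_i(\bar x)),\\
\langle x^*_{i,n},x_{i,n}-\bar x\rangle+\langle z^*_{i,n},z_{i,n}-h_i(\bar x)\rangle&\to0.
\end{aligned}$$

*Moreover, one can arrange that all $\gamma_i=0$, and that each of the sequences $x_n$, $r_n$, $v_{i,n}$, $(x_{i,n},z_{i,n})$ is constant whenever its tolerance $\alpha_1$, $\alpha_2$, $\eta_i$, $\lambda_i$, respectively, is positive.*

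*Proof.* Fix $y^*\in Y_+^\sigma$ with $\rho:=\langle y^*,\varepsilon\rangle\ge0$. By Theorem 1, it suffices to show that the other objects exist for this $y^*$ if and only if

$$y^*\circ A\in\partial_\rho(y^*\circ F)(\bar x).\tag{4}$$

On $E:=X\times Z_1\times\dots\times Z_m$, define

$$k(x,z):=(y^*\circ f_1)(x)+(y^*\circ f_2)(x)+\sum_i\big[(y^*\circ g_i)(z_i)+\delta_{\operatorname{epi}h_i}(x,z_i)\big].$$

Since the $g_i$ are nondecreasing, $k(x,z)\ge(y^*\circ F)(x)$, with equality when $z_i=h_i(x)$ for all $i$. Hence (4) is equivalent to

$$(y^*\circ A,0,\dots,0)\in\partial_\rho k(\bar x,h_1(\bar x),\dots,h_m(\bar x)).$$

Each summand of $k$ is a proper, convex, lower semicontinuous function composed with a coordinate projection. We apply Theorem 2 with the following names.

| $k_j$ | $L_j(x,z)$ | $\theta_j$ | $e_{j,n}$ | $e^*_{j,n}$ |
|---|---|---|---|---|
| $y^*\circ f_1$ | $x$ | $\alpha_1$ | $x_n$ | $x_n^*$ |
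| $y^*\circ f_2$ | $x$ | $\alpha_2$ | $r_n$ | $r_n^*$ |
| $y^*\circ g_i$ | $z_i$ | $\eta_i$ | $v_{i,n}$ | $v_{i,n}^*$ |
| $\delta_{\operatorname{epi}h_i}$ | $(x,z_i)$ | $\beta_i$ | $(x_{i,n},z_{i,n})$ | $(x^*_{i,n},z^*_{i,n})$ |

The three limits in (1) are exactly (b), (e) and (f). So (4) is equivalent to the existence of objects satisfying (b), (c), (e), (f), the equality (a) with $\beta_i$ in place of $\lambda_i+\gamma_i$, and

$$(x^*_{i,n},z^*_{i,n})\in N_{\beta_i}\big((x_{i,n},z_{i,n}),\operatorname{epi}h_i\big).\tag{5}$$

By Lemma 1, (d) implies (5) with $\beta_i=\lambda_i+\gamma_i$. This proves sufficiency.

For necessity, choose the objects as in the last assertion of Theorem 2. For each $i$, either $\beta_i=0$ or $(x_{i,n},z_{i,n})=(\bar x,h_i(\bar x))$ for all $n$. In both cases the number $\gamma$ of Lemma 1 is zero. Hence (5) gives (d) with $\lambda_i:=\beta_i$ and $\gamma_i:=0$, and the final assertion holds too. □

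**Remark 1.** The statement in [6] prints $x_n$ for $r_n$ in the second inclusion of (c). The proof there derives the inclusion at $r_n$, as here. That proof also splits $\beta_i$ into $\lambda_i+\gamma_i$ separately for each $n$, so its splitting could depend on $n$. The choice $\gamma_i=0$ settles this point.

## 4 Approximate optimality conditions for a constrained vector minimization problem

We return to $(P_1)$, whose feasible set is $S:=C\cap\bigcap_ih_i^{-1}(-Z_i^+)$.

**Theorem 4.** *Let $f:X\to Y\cup\{+\infty\}$ be proper, $Y_+$-convex and star $Y_+$-lower semicontinuous, and let the $h_i$ be as in Section 3. Let $C$ be a closed convex set and let the cones $Z_i^+$ be closed. Let $\bar x\in S\cap\operatorname{dom}f$, $\varepsilon\in Y$ and $\sigma\in\{w,p\}$, with $Y_+$ pointed if $\sigma=p$.*

*Then $\bar x$ is $\varepsilon$-$\sigma$-efficient for $(P_1)$ if and only if there exist $y^*\in Y_+^\sigma$, numbers $\alpha_1,\alpha_2,\lambda_i,\gamma_i,\eta_i\ge0$, and sequences $x_n\in\operatorname{dom}f$, $r_n\in C$, $(x_{i,n},z_{i,n})\in\operatorname{epi}h_i$, $v_{i,n}\in-Z_i^+$, $x_n^*,r_n^*,x^*_{i,n}\in X^*$, $z^*_{i,n},v^*_{i,n}\in Z_i^*$ satisfying* (a), (b), (d) *and*

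$$\begin{cases}
x_n^*\in\partial_{\alpha_1}(y^*\circ f)(x_n),\qquad r_n^*\in N_{\alpha_2}(r_n,C),\\
v^*_{i,n}\in(Z_i^+)^*,\qquad\langle v^*_{i,n},-v_{i,n}\rangle\le\eta_i,\\
x_n^*+r_n^*+\sum_ix^*_{i,n}\to0,\qquad z^*_{i,n}+v^*_{i,n}\to0,\\
(y^*\circ f)(x_n)-\langle x_n^*,x_n-\bar x\rangle\to(y^*\circ f)(\bar x),\\
\langle r_n^*,r_n-\bar x\rangle\to0,\qquad\langle v^*_{i,n},v_{i,n}-h_i(\bar x)\rangle\to0,\\
\langle x^*_{i,n},x_{i,n}-\bar x\rangle+\langle z^*_{i,n},z_{i,n}-h_i(\bar x)\rangle\to0.
\end{cases}$$

*The final assertion of Theorem 3 remains valid.*

*Proof.* Let $f_1:=f$. Let $f_2$ and $g_i$ equal $0\in Y$ on $C$ and on $-Z_i^+$, respectively, and $+\infty$ elsewhere. These mappings satisfy the assumptions of Section 3; in particular, $g_i$ is nondecreasing because $-Z_i^+-Z_i^+\subseteq-Z_i^+$.

The mapping $F$ equals $f$ on $S$ and $+\infty$ elsewhere. So $\bar x$ is $\varepsilon$-$\sigma$-efficient if and only if $0\in\partial^\sigma_\varepsilon F(\bar x)$. Apply Theorem 3, noting that $y^*\circ f_2=\delta_C$ and $y^*\circ g_i=\delta_{-Z_i^+}$. Since $Z_i^+$ is a cone, $v^*\in N_{\eta_i}(v,-Z_i^+)$ means that $v^*\in(Z_i^+)^*$ and $\langle v^*,-v\rangle\le\eta_i$. □

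**Remark 2.** The term $r_n^*$ is missing from the sum in the printed statement of [6, Theorem 4], although it appears in [6, Theorems 3 and 5]. It cannot be omitted: take $X=Y=Z_1=\mathbb R$, $f(x)=x$, $C=\mathbb R_+$, $h_1=0$ and $\bar x=\varepsilon=0$. Then $x_n^*=y^*>0$ and $x^*_{1,n}=0$.

## 5 Application to multiobjective fractional programming

Let $C$, $Z_i^+$ and $h_i$ be as in Theorem 4, and consider

$$(P_2)\qquad\min_{x\in S}\Big(\frac{\varphi_1(x)}{\psi_1(x)},\dots,\frac{\varphi_s(x)}{\psi_s(x)}\Big).$$

Here $\varphi_j,-\psi_j:X\to\mathbb R$ are convex and lower semicontinuous, $\psi_j>0$ on $S$, and $\mathbb R^s$ is ordered by $\mathbb R^s_+$.

**Theorem 5.** *Let $\bar x\in S$ and $\varepsilon\in\mathbb R^s_+$, and assume that $\nu_j:=\varphi_j(\bar x)/\psi_j(\bar x)-\varepsilon_j\ge0$ for all $j$. Then $\bar x$ is weakly $\varepsilon$-efficient for $(P_2)$ if and only if, for some $y^*\in\mathbb R_+^s\setminus\{0\}$, the conditions of Theorem 4 hold with $f:=(\varphi_j-\nu_j\psi_j)_{j}$ and with $\varepsilon$ replaced by $\bar\varepsilon:=(\varepsilon_j\psi_j(\bar x))_j$.*

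*Proof.* We use the parametric reduction of [5, 10]. Since $f(\bar x)=\bar\varepsilon$, a point $x\in S$ satisfies $\varphi_j(x)/\psi_j(x)<\nu_j$ for all $j$ exactly when $f(x)-f(\bar x)+\bar\varepsilon\in-\operatorname{int}\mathbb R^s_+$. As $\nu_j\ge0$, the components of $f$ are convex and lower semicontinuous, so Theorem 4 applies. □

The total tolerance is thus $\langle y^*,\bar\varepsilon\rangle$, as in [6, Lemma 3 and Example 1]. The statement of [6, Theorem 5] prints $\varepsilon$ in place of $\bar\varepsilon$.

We close with an instance of $(P_1)$ in which moving a point, as in Step 3, is unavoidable even though $\varepsilon>0$.

**Example 1.** Let $X=C=\mathbb R^2$, $m=1$, and $Y=Z_1=\mathbb R$ with the usual order. Put

$$f(s,t)=s+t^2-2t,\qquad h_1(s,t)=s^2,\qquad\bar x=(0,0),\qquad\varepsilon=1.$$

Slater's condition fails. The optimal value is $-1$, so $\bar x$ is weakly $\varepsilon$-efficient. The conditions of Theorem 4 hold with $y^*=\alpha_1=1$, all other tolerances zero, and

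$$x_n=r_n=\bar x,\quad x_n^*=(1,0),\quad r_n^*=0,\quad v_{1,n}=0,$$

$$x_{1,n}=(-1/n,0),\quad z_{1,n}=1/n^2,\quad x^*_{1,n}=(-1,0),\quad v^*_{1,n}=-z^*_{1,n}=n/2.$$

Now take any objects satisfying these conditions, scaled so that $y^*=1$. Then $r_n^*=0$, the first coordinate of $x_n^*$ is $1$, and the second coordinate of $x^*_{1,n}$ is $0$. Hence $x_n^*\to(1,0)$ and $x^*_{1,n}\to(-1,0)$. The subgradient inequality for $x_n^*$ at the point $(0,1)$ gives $\alpha_1\ge1$ in the limit, so $\lambda_1=0$. Therefore $x^*_{1,n}$ is the gradient of a multiple of $h_1$ at $x_{1,n}$. Since $\nabla h_1(\bar x)=0$, we must have $x_{1,n}\ne\bar x$ for large $n$.

## 6 Conclusion

The sequential formula and the optimality conditions of [6] follow, under their original hypotheses, from scalarization and a three-step scalar argument. Separation fixes the tolerances, averaging handles the positive ones at the reference point, and a quadratic minimization handles those equal to zero. The same distinction between positive and zero tolerances shows that the parameters $\gamma_i$ can be dropped.
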